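\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Joint Network and Gelfand-Pinsker Coding Is Within a Constant Power Factor of Capacity for $K$-Receiver Gaussian Broadcast Channels with Hierarchical Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sima and Chen gave a layered inner bound for 3-receiver Gaussian broadcast channels with receiver message side information. Its formula makes sense for any number $K$ of receivers. We bound how far it can be improved when the side information is hierarchical: the receivers are the nodes of a rooted forest, and each knows exactly the messages of its ancestors and descendants. This includes the downlink of a relay serving any number of two-way pairs. For all such configurations, all $K$ and all noise variances, the capacity region at power $P$ contains the layered region at power $P/2.4$ and is contained in the layered region at power $eP$. The first inclusion holds for all symmetric side information. The second follows from a new outer bound, which determines the capacity region of every hierarchical configuration to within a factor of 4 in power. It is also tight to within half a nat in total over any set of receivers that know none of each other's messages. In contrast, for $K/2$ pairs the earlier outer bound can underestimate the required power by a factor of $K/13$.
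\end{abstract}

\section{Introduction}
In a broadcast channel with receiver message side information, each receiver holds some of the messages addressed to the others before transmission starts. The standard example is the downlink of a multiway relay channel \cite{gunduz}. If the relay serves several pairs of users, each user already has the message that its partner is waiting for.

The Gaussian capacity region is known for two receivers \cite{wu,kramer}. For any number of receivers, it is known when there is no side information \cite{bergmans} and when each receiver decodes everything that it lacks \cite{tuncel}. For three receivers, Yoo, Liu and Xue \cite{yoo} found the region to within a constant gap, using separate network and physical coding. Sima and Chen \cite{sima} introduced joint network and Gelfand-Pinsker coding. They obtained a layered inner bound, and an outer bound that meets it in 46 of the 64 configurations. Asadi, Ong and Johnson \cite{asadi} settled 52 configurations.

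Less is known for more receivers. Constant gaps per user have been proved for the two-pair relay network \cite{sezgin} and for the related 2-receiver fading channel \cite{tseyates}. However, a constant loss per receiver may cost a power factor that grows with the number of receivers. Neither bound of \cite{sima} removes this difficulty. The inner bound cancels interference by dirty-paper coding \cite{dpc} for one receiver of a layer and by successive decoding at the others. This argument fails once two receivers of a layer are unable to decode the layers above it. The outer bound does extend to $K$ receivers, but we show that it can be loose by a power factor of order $K$.

In this paper we obtain approximations that do not deteriorate with $K$. Let $\cC(P)$ be the capacity region at power $P$, and let $\cL(P)$ be the layered region of \cite{sima}, written for $K$ receivers as if all cancelation were ideal. For hierarchical side information (Definition~\ref{def:hier}), we prove
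\begin{equation}\label{eq:main}
\cL(P/c_0)\subset\cC(P)\subset\cL(eP),\qquad c_0=\frac{e-1}{e-2}<2.4 .
\end{equation}
Thus the layered rates can be realized with 3.79~dB of extra power, and no code improves on them by more than 4.35~dB. The first inclusion needs only symmetric side information. For hierarchical configurations we also give an explicit outer bound that is achievable at power $4P$. At power $P$ it is tight to within half a nat, summed over any set of mutually uninformed receivers. We do not determine the best constants.

The code combines the network coded Gelfand-Pinsker layers of \cite{sima,gp} with sequential binning as in Marton's scheme \cite{marton,egk}. Dirty-paper codes that are not matched to the noise level were studied in \cite{zhang}, and assigning each signal level to its most valuable users is familiar from \cite{sima,tseyates}. The converse uses Costa's concavity of entropy power \cite{costa}, whose vector form was applied to broadcast channels in \cite{liu}, and the greedy theorem for submodular functions \cite{edmonds,lovasz}. The new steps are a schedule for the layers in which losses do not accumulate, and a telescoping argument that plays Costa's concavity against the convexity of the Lov\'asz extension.

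\section{System Model}
The receivers form the set $\cI=\{1,\ldots,K\}$ and observe
\begin{equation}\label{eq:channel}
Y_i=X+Z_i,\qquad Z_i\sim\mathcal{N}(0,N_i),
\end{equation}
where $0<N_1\le\cdots\le N_K$. The input has average power at most $P$ and is a function of independent uniform messages $W_1,\ldots,W_K$. Receiver $i$ wants $W_i$, of rate $R_i$. The routing matrix $\boldsymbol{A}$ has $a_{ij}=1$ if receiver $i$ knows $W_j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. We write $\cO_i=\{j:a_{ij}=1\}$ and $W_{\cS}=(W_j)_{j\in\cS}$. Codes and the capacity region $\cC(P)$ are defined as in \cite{egk}. Rates are in nats, $C(x)=\frac12\ln(1+x)$, and
\begin{equation}
D_i=\frac{PN_i}{P+N_i}.
\end{equation}

Throughout the paper, $\boldsymbol{A}$ is \emph{symmetric}. A set of receivers is \emph{complete} if its members all know each other's messages, and \emph{independent} if none of them knows the message of another. For $h\in\mathbb{R}_+^K$ let
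\begin{equation}
\omega(h)=\max_{\cK\text{ complete}}\ \sum_{i\in\cK}h_i .
\end{equation}

\begin{definition}\label{def:hier}
The configuration is \emph{hierarchical} if there is a rooted forest on $\cI$ such that, for $i\ne j$, $a_{ij}=1$ exactly when one of $i,j$ is an ancestor of the other.
\end{definition}

These are the trivially perfect graphs \cite{golumbic}. They include all symmetric configurations of three receivers. If every tree is a path rooted at one end, we obtain the \emph{clustered} configurations, in which $\cI$ is partitioned into complete sets with no side information between them. The forest need not be related to the order of the noise variances.

\begin{definition}
A \emph{share} is a family $\lambda_{\cK}\ge0$, indexed by the complete sets, with $\sum_{\cK}\lambda_{\cK}\le1$. We write $\lambda_i=\sum_{\cK\ni i}\lambda_{\cK}$. An \emph{allocation} $\pi$ is a measurable choice of a share $\pi(z)$ for each $z\in(0,P]$. The \emph{layered region} $\cL(P)$ consists of the nonnegative rate tuples such that, for some allocation,
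\begin{equation}\label{eq:layered}
R_i\le\frac12\int_0^P\frac{\pi_i(z)}{N_i+z}\,dz,\qquad i\in\cI .
\end{equation}
\end{definition}

If consecutive intervals of lengths $P_1,\ldots,P_M$ are given to the sets $\cK_1,\ldots,\cK_M$, then \eqref{eq:layered} reads
\[
R_i\le\sum_{l:\,i\in\cK_l}C\Big(\frac{P_l}{N_i+\sum_{m<l}P_m}\Big).
\]
General allocations give the limits of such tuples. For $K=3$ this is the region that \cite[Proposition~1]{sima} identifies with the inner bound of that paper.

\section{Joint Network and Gelfand-Pinsker Coding with Many Layers}
We take every auxiliary random variable to be the channel input plus independent Gaussian noise. The precisions of these variables add up, so a layer can be described by an interval on the precision axis.

\begin{definition}
A \emph{tile} is an interval $[y,y+\zeta)$ with $y\ge1$ and $\zeta>0$, labeled by a complete set $\cK$. At power $P$, its \emph{value} to a receiver $i\in\cK$ is
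\begin{equation}\label{eq:value}
\rho_i=\Big[C\Big(\frac{\zeta}{y}\Big)-C\Big(\frac{\zeta}{w_i}\Big)\Big]^+,\qquad w_i=1+\frac{P}{N_i}.
\end{equation}
For $i\notin\cK$ we set $\rho_i=0$. A \emph{schedule} is a Borel measure $\nu$ on tiles such that, for every $v\ge1$, the tiles containing $v$ have total mass at most one.
\end{definition}

\begin{theorem}\label{th:tiles}
For every symmetric configuration and every schedule $\nu$, the tuple $R_i=\int\rho_i\,d\nu$, $i\in\cI$, lies in $\cC(P)$.
\end{theorem}
\begin{IEEEproof}
\emph{Case 1:} The schedule consists of disjoint tiles $[y_k,y_k+\zeta_k)$, $k=1,\ldots,M$, of unit mass. Number them from left to right and let $\cK_k$ be their labels. Take $X\sim\mathcal{N}(0,P)$ and $U_k=X+V_k$, with independent $V_k\sim\mathcal{N}(0,P/\zeta_k)$. Write $U^{k-1}=(U_1,\ldots,U_{k-1})$. Since the tiles are disjoint,
\[
\mathrm{Var}(X|U^{k-1})=\frac{P}{1+\sum_{j<k}\zeta_j}\ge\frac{P}{y_k}.
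\]
Also $\mathrm{Var}(X|Y_i)=P/w_i$. Hence
\begin{equation}\label{eq:gp}
\begin{split}
I(U_k;Y_i)-I(U_k;U^{k-1})&=h(U_k|U^{k-1})-h(U_k|Y_i)\\
&\ge C(\zeta_k/y_k)-C(\zeta_k/w_i).
\end{split}
\end{equation}
For each tile $k$ of positive value to receiver $i$, split off a part of $W_i$ whose rate $R_{ik}$ is slightly below that value. The index of tile $k$ is the bitwise sum of its parts, padded with zeros to equal length.

\emph{Codebook Generation:} For each $k$ and each possible index, independently draw a subcodebook of $e^{n(I(U_k;U^{k-1})+\epsilon)}$ sequences, i.i.d.\ according to the law of $U_k$.

\emph{Encoding:} For $k=1,\ldots,M$, select from the subcodebook of the actual index a sequence that is jointly typical with those already selected. Then generate the input symbol by symbol from the law of $X$ given $U^M$.

\emph{Decoding:} A receiver $i$ with a part in tile $k$ knows all other parts in that tile, because $\cK_k$ is complete. It searches the $e^{nR_{ik}}$ remaining subcodebooks for a sequence jointly typical with its output, and declares the corresponding part.

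\emph{Analysis of the probability of error:} By the covering lemma, all selections succeed with probability tending to one. The selected sequences are then jointly typical with every output, by the conditional typicality lemma. Subcodebooks of wrong indices are independent of the outputs. By the packing lemma, decoding therefore succeeds if
\[
R_{ik}+I(U_k;U^{k-1})+\epsilon<I(U_k;Y_i).
\]
For small $\epsilon$ this follows from \eqref{eq:gp}. These lemmas are applied to Gaussian variables through the usual quantization and an arbitrarily small power back-off \cite{egk}. The randomness of the encoder is fixed together with the codebooks.

\emph{Case 2:} The schedule is arbitrary. By monotone convergence, we may restrict it to $y\le L$ and $1/L\le\zeta\le L$. Its mass is then finite, since finitely many points meet all these tiles. Shrink each tile to its largest subinterval with endpoints on a fine grid. Round the mass of each resulting tile down to a multiple of $1/Q$. The rates change arbitrarily little when the grid is fine and the integer $Q$ is large.

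We now have finitely many intervals of mass $1/Q$, counted with multiplicity, and no point lies in more than $Q$ of them. Coloring them greedily in the order of their left endpoints divides them into $Q$ families of disjoint intervals. Apply Case~1 to each family for a fraction $1/Q$ of the time.
\end{IEEEproof}

\begin{remark}
No receiver decodes a layer meant for others, and no auxiliary variable is tuned to a noise variance. This is why the number of receivers plays no role.
\end{remark}

\section{Inner and Outer Bounds on Capacity Region}
We first derive two inner bounds from Theorem~\ref{th:tiles}. We then prove the outer bound and compare it with them.

\subsection{Inner Bounds Achieved by Joint Network and Gelfand-Pinsker Coding}
\begin{theorem}\label{th:in}
Let $\cR_{in}(P)$ consist of the nonnegative tuples such that, for some allocation $\pi$,
\begin{equation}\label{eq:in}
R_i\le\frac12\int_0^P\pi_i(z)\,\frac{(z-D_i)^+}{z^2}\,dz,\qquad i\in\cI .
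\end{equation}
For every symmetric configuration, $\cR_{in}(P)\subset\cC(P)$.
\end{theorem}
\begin{IEEEproof}
Fix $\zeta>0$, and give the tiles $[y,y+\zeta)$ with label $\cK$ the mass $\pi_{\cK}(P/y)\,dy/\zeta$. This is a schedule. As $\zeta\to0$, the ratio $\rho_i/\zeta$ tends to $\frac12(1/y-1/w_i)^+$ for $i\in\cK$. By Fatou's lemma, $\cC(P)$ contains the tuple with entries
\begin{equation}\label{eq:short}
\frac12\int_1^\infty\pi_i(P/y)\Big(\frac1y-\frac1{w_i}\Big)^+dy .
\end{equation}
Now substitute $z=P/y$ and $w_i=P/D_i$.
\end{IEEEproof}

Longer tiles, placed at random, reproduce the ideal layered rates exactly at a bounded cost in power.

\begin{theorem}\label{th:layered}
For every symmetric configuration, $\cL(P)\subset\cC(c_0P)$, where $c_0=(e-1)/(e-2)$.
\end{theorem}
\begin{IEEEproof}
Write $c=c_0$ and fix an allocation $\pi$ on $(0,P]$. We work at power $cP$, so that $w_i=1+cP/N_i$. Associate with the level $z$ the tile length $\zeta=cP/z-1$, which ranges over $[c-1,\infty)$. Give the lengths the measure $d\zeta/\zeta$. Given $\zeta$, use the label $\cK$ with weight $\pi_{\cK}(z)$, and draw the left endpoint from the distribution function
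\[
F_\zeta(y)=\frac{y}{y+\zeta}\ \ (y\ge1),\qquad F_\zeta(y)=0\ \ (y<1).
\]

We first compute the rates. For $i\in\cK$ and $y\le w_i$, the value \eqref{eq:value} equals $\int_y^{w_i}\frac{\zeta\,dv}{2v(v+\zeta)}$. Its average over the left endpoint is
\[
\int_1^{w_i}\frac{\zeta F_\zeta(v)}{2v(v+\zeta)}\,dv=\frac{\zeta}{2}\Big(\frac1{1+\zeta}-\frac1{w_i+\zeta}\Big).
\]
Multiply by $d\zeta/\zeta$, and use $1+\zeta=cP/z$ and $w_i+\zeta=cP/z+cP/N_i$. The result is $dz/(2(N_i+z))$. So $\int\rho_i\,d\nu$ equals the right side of \eqref{eq:layered}.

It remains to check that $\nu$ is a schedule. The tiles containing $v$ have mass at most
\[
\Lambda(v)=\int_{c-1}^\infty\big(F_\zeta(v)-F_\zeta(v-\zeta)\big)\frac{d\zeta}{\zeta}.
\]
Since $F_\zeta(v-\zeta)=1-\zeta/v$ for $\zeta\le v-1$, and is zero otherwise,
\[
\Lambda(v)=\begin{cases}
\ln\dfrac{v+c-1}{c-1},&1\le v\le c,\\[2mm]
\ln\dfrac{v+c-1}{v-1}+1-\dfrac cv,&v\ge c.
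\end{cases}
\]
On $[1,c]$ this function increases to $\ln\frac{2c-1}{c-1}=1$. On $[c,\infty)$ its derivative has the sign of $(c-2)v-(c-1)$, so it first decreases and then increases to its limit $1$. Hence $\Lambda\le1$, and Theorem~\ref{th:tiles} applies.
\end{IEEEproof}

\subsection{An Outer Bound on the Capacity Region}
The outer bound differs from \eqref{eq:in} by a single term.

\begin{definition}
The region $\cR_{out}(P)$ consists of the nonnegative tuples such that, for some share $\lambda$, some allocation $\pi$ and all $i\in\cI$,
\begin{equation}\label{eq:out}
R_i\le\frac{\lambda_iP}{2(P+N_i)}+\frac12\int_0^P\pi_i(z)\,\frac{(z-D_i)^+}{z^2}\,dz .
\end{equation}
\end{definition}

Fix a hierarchical configuration and a code of length $n$ with input $X^n$. For $0<D<P$, let $Y(D)$ be $X^n$ observed in white Gaussian noise of variance $t=PD/(P-D)$. Thus $Y(D_i)$ is the output of receiver $i$. For $\cS\subset\cI$ put
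\[
\phi_D(\cS)=\frac1nI(X^n;Y(D)|W_{\cI\setminus\cS}),\qquad \ell(D)=\frac12\ln\frac PD .
\]
The power constraint gives $0\le\phi_D(\cS)\le\ell(D)$, and we set $\phi_P=0$ by continuity.

Let $\cA_j$ be the set of proper ancestors of $j$. For $h\in\mathbb{R}_+^K$ define $v_j(h)=h_j+\sum_{k\in\cA_j}h_k$. Complete sets are the subsets of paths from a root, so $\max_jv_j(h)=\omega(h)$. Define
\begin{equation}\label{eq:G}
G(D,h)=\int_0^{\omega(h)}\phi_D\big(\{j:v_j(h)>\theta\}\big)\,d\theta .
\end{equation}
Then $0\le G(D,h)\le\omega(h)\ell(D)$. The next two lemmas describe $G$ in each of its arguments.

\begin{lemma}\label{lem:concave}
For fixed $h$, the function $G(D,h)-\omega(h)\ell(D)$ is concave in $D\in(0,P]$.
\end{lemma}
\begin{IEEEproof}
Costa's theorem \cite{costa} states the following. For a random vector with finite second moment, the entropy power $\eta(t)$ of its sum with independent white Gaussian noise of variance $t$ is concave in $t>0$. Apply this to the law of $X^n$ given a value of $W_{\cI\setminus\cS}$. The difference $\phi_D(\cS)-\ell(D)$ is the average of $\frac12\ln\frac{\eta(t)}{P+t}$ over these values.

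Now $\eta$ is an infimum of affine functions $a+bt$, and
\[
\frac{a+bt}{P+t}=\frac{a(P-D)}{P^2}+\frac{bD}{P}
\]
is affine in $D$. Hence $\eta(t)/(P+t)$ is concave in $D$, and so is its logarithm. Thus $\phi_D(\cS)-\ell(D)$ is concave for every $\cS$. Integrating over $\theta$ in \eqref{eq:G} proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:convex}
For fixed $D\in(0,P)$, the function $G(D,h)$ is convex in $h$. If $\boldsymbol{e}_i$ is the $i$th unit vector and $s\ge0$, then
\begin{equation}\label{eq:slope}
G(D,h+s\boldsymbol{e}_i)-G(D,h)\ge\frac snI(W_i;Y(D)|W_{\cO_i}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\phi=\phi_D$. We have $\phi(\emptyset)=0$, and for $j\notin\cS$,
\[
\phi(\cS\cup\{j\})-\phi(\cS)=\frac1nI(W_j;Y(D)|W_{\cI\setminus(\cS\cup\{j\})}).
\]
The messages are independent, so this increment does not increase as $\cS$ grows. That is, $\phi$ is submodular.

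For an ordering of $\cI$, let $q_j$ be the increment of $\phi$ when $j$ is added to the set of its predecessors. The greedy theorem \cite{edmonds,lovasz} states that for $v\in\mathbb{R}_+^K$,
\begin{equation}\label{eq:greedy}
\int_0^\infty\phi(\{j:v_j>\theta\})\,d\theta=\max_{\text{orderings}}\ \sum_jq_jv_j ,
\end{equation}
and that every ordering along which $v$ is nonincreasing attains the maximum. Since $v(h)$ is linear in $h$, convexity follows.

Let $\cB_i$ consist of $i$ and its descendants. Adding $s\boldsymbol{e}_i$ to $h$ raises $v_j$ by $s$ for $j\in\cB_i$ and changes no other $v_j$. All values of $v(h)$ on $\cB_i$ are at least as large as those on $\cA_i$. So some maximizing ordering for $v(h)$ places all of $\cB_i$ before all of $\cA_i$. By \eqref{eq:greedy}, the left side of \eqref{eq:slope} is at least $s\sum_{j\in\cB_i}q_j$ for this ordering.

No predecessor of a node $j\in\cB_i$ lies in $\cA_i$. Enlarge its set of predecessors by all of $\cI\setminus(\cA_i\cup\cB_i)$. By submodularity this can only lower the increment, and the new increments telescope. Hence
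\begin{align*}
\sum_{j\in\cB_i}q_j&\ge\phi(\cI\setminus\cA_i)-\phi(\cI\setminus(\cA_i\cup\cB_i))\\
&=\frac1nI(W_{\cB_i};Y(D)|W_{\cA_i}).
\end{align*}
Since $\cO_i=(\cA_i\cup\cB_i)\setminus\{i\}$, the chain rule gives \eqref{eq:slope}.
\end{IEEEproof}

\begin{theorem}\label{th:out}
For every hierarchical configuration, $\cC(P)\subset\cR_{out}(P)$. Equivalently, every $R\in\cC(P)$ and $\mu\in\mathbb{R}_+^K$ satisfy
\begin{equation}\label{eq:support}
\sum_i\mu_iR_i\le\frac{\omega(h(P))}{2P}+\frac12\int_0^P\frac{\omega(h(z))}{z^2}\,dz,
\end{equation}
where $h_i(z)=\mu_i(z-D_i)^+$.
\end{theorem}
\begin{IEEEproof}
The region $\cR_{out}(P)$ is convex and closed under lowering rates. It is compact, because the allocations form a weak-$*$ compact set. The maximum of $\sum_i\mu_iR_i$ over it is attained by choosing a heaviest complete set for $\lambda$ and for each $\pi(z)$. Since $P/(P+N_i)=(P-D_i)/P$, this maximum is the right side of \eqref{eq:support}. It therefore suffices to prove \eqref{eq:support}.

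Let $z_k=kP/m$ and $k_i=\lfloor mD_i/P\rfloor$. For large $m$ we have $2\le k_i\le m-1$. Since $z_{k_i}\le D_i$, data processing and Fano's inequality give, along a reliable sequence of codes,
\[
r_i:=\frac1nI(W_i;Y(z_{k_i})|W_{\cO_i})\ge R_i-o(1).
\]
Define vectors $h^k$ by $h_i^k=\mu_i(k-k_i)^+$, and put
\[
g(j,k)=G(z_j,h^k),\qquad 1\le j,k\le m.
\]
Fix $k$ with $2\le k\le m-1$. The midpoint of $h^{k-1}$ and $h^{k+1}$ is $h^k+\frac12\sum_{i:k_i=k}\mu_i\boldsymbol{e}_i$. Both parts of Lemma~\ref{lem:convex} together give
\begin{equation}\label{eq:second1}
\sum_{i:k_i=k}\mu_ir_i\le g(k,k+1)+g(k,k-1)-2g(k,k).
\end{equation}
Lemma~\ref{lem:concave} gives
\begin{equation}\label{eq:second2}
\begin{split}
g(k+1,k)+g(k-1,k)&-2g(k,k)\\
&\le\frac{\omega(h^k)}2\ln\frac{k^2}{k^2-1}.
\end{split}
\end{equation}
Put $E_k=g(k,k+1)-g(k+1,k)$. Eliminating $g(k,k)$ between \eqref{eq:second1} and \eqref{eq:second2}, we obtain
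\begin{equation}\label{eq:telescope}
\sum_{i:k_i=k}\mu_ir_i\le E_k-E_{k-1}+\frac{\omega(h^k)}2\ln\frac{k^2}{k^2-1}.
\end{equation}
Here $E_1=0$, because $h^1=h^2=0$. At the other end,
\[
E_{m-1}\le g(m-1,m)\le\frac{\omega(h^m)}2\ln\frac m{m-1}.
\]
Sum \eqref{eq:telescope} over $k$ and let $n\to\infty$. This yields
\[
\sum_i\mu_iR_i\le\frac{\omega(h^m)}2\ln\frac m{m-1}+\sum_{k=2}^{m-1}\frac{\omega(h^k)}2\ln\frac{k^2}{k^2-1}.
\]
Finally let $m\to\infty$. We have $(P/m)h^k-h(z_k)\to0$ uniformly in $k$, and $h^k=0$ unless $z_k>\min_iD_i$. So the first term tends to $\omega(h(P))/(2P)$, and the sum converges as a Riemann sum to the integral term of \eqref{eq:support}.
\end{IEEEproof}

We now show that the bounds are close, uniformly in the number of receivers. Theorem~\ref{th:layered}, Theorem~\ref{th:out} and part 1) below prove \eqref{eq:main}.

\begin{theorem}\label{th:gap}
For every hierarchical configuration, all noise variances and all $P>0$, the following hold.
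\begin{enumerate}
\item $\cR_{out}(P)\subset\cL(eP)$.
\item $\cC(P)\subset\cR_{out}(P)\subset\cC(4P)$.
\item For each $R\in\cR_{out}(P)$ there is $R'\in\cR_{in}(P)$ with $R'\le R$ such that $\sum_{i\in\cV}(R_i-R_i')\le\frac12$ for every independent set $\cV$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $R$ satisfy \eqref{eq:out}, and put $x_i=P/(P+N_i)=1-D_i/P$.

1) For $z\le P$ we have $D_i\ge zN_i/(z+N_i)$, and therefore
\[
\frac{(z-D_i)^+}{z^2}\le\frac1{N_i+z}.
\]
Extend the allocation by $\pi(z)=\lambda$ on $(P,eP]$. In \eqref{eq:layered} this adds the rate $\frac{\lambda_i}2\ln(1+(e-1)x_i)$. By concavity of the logarithm, this is at least $\lambda_ix_i/2$.

2) The first inclusion is Theorem~\ref{th:out}. For the second, we construct a schedule at power $4P$, where
\[
w_i=1+\frac{4P}{N_i}=\frac{4P}{D_i}-3=\frac{1+3x_i}{1-x_i}.
\]
Split the integral in \eqref{eq:out} at $z=2P/5$, and set
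\[
b_{\cK}=\lambda_{\cK}+\int_{2P/5}^P\pi_{\cK}(z)\frac{dz}z .
\]
Since $(1-D_i/z)^+\le x_i$, the first term of \eqref{eq:out} and the upper part of the integral total at most $\frac{x_i}2\sum_{\cK\ni i}b_{\cK}$. Moreover $\sum_{\cK}b_{\cK}\le1+\ln\frac52<\ln7$. Give the tile $[1,7)$ with label $\cK$ the mass $b_{\cK}/\ln7$. Its value to $i\in\cK$ is
\[
\frac12\ln\frac{7(1+3x_i)}{7-3x_i}\ge\frac{x_i}2\ln7 .
\]
Indeed, the two sides agree at $x_i=0$ and $x_i=1$, and the left side is concave in between because $1+3x_i\le7-3x_i$. These tiles therefore supply the terms just bounded.

For $z<2P/5$ substitute $y=4P/z-3>7$. Then
\[
\frac{(z-D_i)^+}{z^2}\,|dz|=\frac{(w_i-y)^+\,dy}{(w_i+3)(y+3)}\le\Big(\frac1y-\frac1{w_i}\Big)^+dy .
\]
As in \eqref{eq:short}, short tiles in $[7,\infty)$ labeled according to $\pi(z)$ supply the rest of the integral. They are disjoint from $[1,7)$, so Theorem~\ref{th:tiles} applies.

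3) Take $R_i'=(R_i-\lambda_ix_i/2)^+$. An independent set meets each complete set at most once, so $\sum_{i\in\cV}\lambda_i\le1$.
\end{IEEEproof}

\begin{remark}
The factor $e$ in \eqref{eq:main} cannot be replaced by $1$. Let $N_1<N_2<N_3$, let receivers 1 and 3 form the only pair, and fix $0<p<P$. Send $W_1\oplus W_3$ in a Gaussian codeword $S$ of power $P-p$. Send $W_2$ with power $p$ by dirty-paper coding against $S$, with auxiliary $U$. Then $R_2=C(p/N_2)$ and $R_3=C(\frac{P-p}{p+N_3})$. Since $(N_3+z)/(N_2+z)$ is strictly decreasing, these two rates force $\pi_2$ in \eqref{eq:layered} to be the indicator of $(0,p]$ almost everywhere. So $\cL(P)$ allows only $R_1\le I(S;Y_1)$. However, receiver 1 can decode $U$ first and then attain $I(S;Y_1,U)$. This is strictly larger, because the dirty-paper coefficient is not matched to $N_1$.
\end{remark}

\begin{remark}
The converse needs some restriction on the configuration. The Higman-Sims graph has 100 vertices and no triangles, and $\boldsymbol{A}+\boldsymbol{I}$ has rank 23 over $\mathbb{F}_3$ \cite{cameron}. With unit noise variances, the common rate in $\cL(P)$ is at most $C(P)/50$. Multicasting the product of $\boldsymbol{A}+\boldsymbol{I}$ with the message vector achieves $C(P)/23$. No constant power factor closes this gap.
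\end{remark}

To see that a new converse is needed, consider the \emph{subchannel bound}. It requires the rates of every independent set to lie in the capacity region without side information \cite{bergmans}. If the members of the set are $(1),(2),\ldots$ in order of increasing noise and $N_{(0)}=0$, the requirement is
\begin{equation}\label{eq:sub}
\sum_k\big(N_{(k)}-N_{(k-1)}\big)\Big(e^{2\sum_{j\ge k}R_{(j)}}-1\Big)\le P .
\end{equation}
The outer bound of \cite[Theorem~3 and Remark~3]{sima} concerns sequences of acyclic sets in which, as its proof requires, no receiver knows a message of an earlier set. For symmetric $\boldsymbol{A}$, the union of such a sequence is independent. That outer bound is therefore implied by the subchannel bound.

\begin{proposition}\label{prop:loose}
For every even $K$ there are a channel with $K/2$ pairs and a rate tuple whose minimum power exceeds $K/13$ times the minimum power allowed by the subchannel bound.
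\end{proposition}
\begin{IEEEproof}
Let $M=K/2$. Pair $l\in\{1,\ldots,M\}$ has a weak receiver with noise $1$ and rate $r$, and a strong receiver with noise $e^{-l}$ and rate $r+\frac12$. We let $r\to\infty$ with $M$ fixed.

In \eqref{eq:sub}, only the first term for a set of size $M$ can be of order $e^{2Mr}$. If the smallest noise in the set is $e^{-l}$, with $0\le l\le M$, then the set has at most $l$ strong receivers. The first term is then at most $e^{-l}e^{2Mr+l}$. Hence the subchannel bound is met with power $(1+o(1))e^{2Mr}$.

Now suppose that the rates lie in $\cC(P)$. Then $P\to\infty$, so $D_i\to N_i$. Give the strong receiver of pair $l$ the weight $1-l/M$ and the weak one the weight $l/M$. Each pair has total weight one, so $\omega(h(z))\le z$. Use this in \eqref{eq:support} for $z\ge1$, and substitute $z=e^{-x}$ for $z<1$. We obtain
\[
2Mr+\frac{M-1}2\le1+\ln P+\int_0^Mf(x)\,dx+o(1),
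\]
where $f(x)=\max_l(1-l/M)(1-e^{x-l})^+$. With $u=M-x$ and $s=l-x\ge0$,
\begin{align*}
(u-s)(1-e^{-s})&=u-(s+ue^{-s})+se^{-s}\\
&\le u-1-\ln u+1/e .
\end{align*}
The last expression is positive, so it bounds $Mf(x)$. Thus $\int_0^Mf\le M/2-\ln M+1/e$, and
\[
P\ge(1-o(1))\,Me^{-3/2-1/e}\,e^{2Mr}.
\]
Since $2e^{3/2+1/e}<13$, the claim follows for large $r$. The inequality is strict, so it survives a small perturbation that makes the noise variances distinct.
\end{IEEEproof}

\begin{remark}
Separate network and physical coding can lose a factor approaching $K$ as well. Take a single cluster with $R_i=C(1/N_i)$, for which power $1$ suffices \cite{tuncel}. A superposition code that delivers a bit stream of rate $R_i$ to each receiver $i$ without using side information needs power $\sum_i(1-N_{i-1}/N_i)$, where $N_0=0$. This tends to $K$ when all ratios $N_{i+1}/N_i$ grow.
\end{remark}

\section{Conclusion}
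For Gaussian broadcast channels with hierarchical message side information, the layered formula of Sima and Chen describes the capacity region up to power factors that do not depend on the number of receivers. Its rates are achievable with $2.4$ times the power, and no code saves more than a factor of $e$ over it. The new outer bound is tight to within a factor of 4 in power, whereas the earlier one can be off by a factor proportional to the number of receivers. We leave open the best constants, and the question of which other configurations admit such a uniform approximation.

\end{document}
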